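# Margin Maximizing with Boosting: The Exact Order of the Number of Iterations at Every Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Given $N$ examples, the algorithm AdaBoost$^*_\nu$ of Rätsch and Warmuth comes within $\nu$ of the maximum margin after $2\ln N/\nu^2$ calls to the weak learner. This bound ignores the base hypotheses. We measure their complexity by a spectral dimension $\kappa\le\min\{N,\nu^{-2}\}$, which is at most of the order of the $\gamma$-VC dimension at $\gamma=2\nu$. We then determine the required number of calls, up to an absolute constant, as a function of all three parameters. With $k=\kappa+1$, a new algorithm reaches the same margin under the same assumption after

$$O\Big(k\ln\big(2+\tfrac Nk\big)+k\ln\big(2+\tfrac1{k\nu^2}\big)\Big)$$

calls. It knows nothing about the base class. A matching lower bound holds even for randomized boosters. We also show that the best ratio a deterministic booster can guarantee between its number of calls and the ensemble size that the class requires is $\Theta(\ln(2N/\nu))$.

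## 1. Introduction

A booster repeatedly hands a distribution on the training examples to a weak learner and finally votes with the base hypotheses it has received. Bounds on the generalization error of this vote improve with its margin (Schapire et al., 1998). Each call to the weak learner requires training a classifier, so one would like to reach a large margin with few calls.

The standard guarantee is Theorem 6 of Rätsch and Warmuth (2005). If every base hypothesis is returned with edge at least the unknown maximum margin $\rho^*$, then AdaBoost$^*_\nu$ attains margin $\rho^*-\nu$ after $2\ln N/\nu^2$ iterations. The totally corrective algorithm of Warmuth et al. (2006) has the same bound. Building on a lower bound of Klein and Young (1999), Grønlund et al. (2019) showed that the worst-case *size* of such an ensemble is $\Theta(\ln(N\nu^2)/\nu^2)$ for $N^{-1/2}\ll\nu\ll1$. Their algorithm prunes the output of AdaBoost$^*_\nu$, so it saves no calls.

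The base classes used in practice are much simpler than those in these lower bounds. For classes of fixed VC dimension, Alon et al. (2021) reduced the number of calls by abandoning the weighted vote, and with it the margin. They also introduced the $\gamma$-VC dimension. Da Cunha et al. (2026) proved that this dimension governs the *sample* complexity of boosting, but their algorithm still runs AdaBoost for $O(\gamma^{-2}\ln N)$ rounds. In convex optimization, Bullins et al. (2026) and Martínez-Rubio and Guzmán (2026) obtained rates faster than $T^{-1/2}$ when the subgradients lie in a suitable *known* set. For $\ell_p/\ell_q$ geometries their rates are optimal up to logarithmic factors.

In this paper the base class is arbitrary and unknown, and no logarithmic factor is left undetermined. Let $\kappa$ be the spectral dimension of the class (Definition 1) and put

$$B(k)=k\ln\Big(2+\frac Nk\Big)+k\ln\Big(2+\frac1{k\nu^2}\Big).\tag{1}$$

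Our algorithm CenterBoost$^*_\nu$ reaches margin $\rho^*-\nu$ after $O(B(\kappa+1))$ calls (Theorem 11). Conversely, for all $N$, $\nu$ and $81\le k\le\min\{N,\nu^{-2}\}$, every booster needs $\Omega(B(k))$ calls on some class with $\kappa\le k$ (Theorem 12).

Even at the largest possible dimension, our number of *calls* is at most of the order of the pruned ensemble size of Grønlund et al. For simpler classes the gain is polynomial. Decision stumps in $\mathbb R^p$, for example, need only $O(\sqrt p\,\nu^{-1}\ln(2N/\nu))$ calls.

We also determine how much harder it is to find a large-margin ensemble than to write one down. For every base class, our number of calls is at most $O(\ln(2N/\nu))$ times the ensemble size that the class requires in the worst case over labelings, signs and subclasses. No deterministic booster guarantees a ratio of smaller order (Theorem 14).

These results count calls to the weak learner. Our absolute constant is very large, and an iteration is far more expensive than one of AdaBoost.

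Section 2 fixes notation and Section 3 describes the algorithms. Section 4 contains the analysis and the main theorem. Section 5 proves the lower bounds and evaluates the iteration bound for some common base classes.

## 2. Preliminaries and Basic Notation

The sample $S$ consists of examples $(\mathbf x_n,y_n)$, $n=1,\dots,N$, with $y_n\in\{\pm1\}$. The base hypotheses $h\in\mathcal H$ take values in $[-1,1]$. We represent $h$ by its *margin vector* $u_h=(y_nh(\mathbf x_n))_{n\le N}$. Let $\mathcal P^N$ be the probability simplex. The *edge* of $h$ under $d\in\mathcal P^N$ is $u_h\cdot d$. The *margin* of a convex combination $f$ of base hypotheses is $\min_ny_nf(\mathbf x_n)$, and $\rho^*$ is the supremum of these margins.

A *booster* accesses $\mathcal H$ only through the weak learner and outputs a convex combination of the hypotheses it has received. The precision $\nu$ lies in $(0,1]$. For $w\ge0$ we write $\|u\|_w^2=\sum_nw_nu_n^2$. The Euclidean norm is $|\cdot|$, and $\mathbf I(\cdot)$ is the indicator function. All constants hidden by $O$ and $\Omega$ are absolute.

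**Definition 1** *The* spectral dimension $\kappa$ *of $\mathcal H$ on $S$ at precision $\nu$ is the largest integer $k\ge0$ for which there are $h_1,\dots,h_k\in\mathcal H$ and $w\in\mathcal P^N$ with*

$$\Big\|\sum_{j=1}^ka_ju_{h_j}\Big\|_w^2\ \ge\ k\nu^2|a|^2\qquad\text{for all }a\in\mathbb R^k.\tag{2}$$

The dimension does not depend on the labels, and it does not change when $\mathcal H$ is replaced by $\mathrm{cl}(\mathcal H)=\mathcal H\cup-\mathcal H$. The vectors in (2) are linearly independent, so $\kappa\le N$. If all hypotheses are bounded in absolute value by $\theta$, then taking $a$ to be a coordinate vector gives $\kappa\le\theta^2/\nu^2$. In particular $\kappa\le\nu^{-2}$.

| Symbol | Description |
|---|---|
| $d^t,\ u_t,\ \gamma_t$ | distribution, returned margin vector and edge in iteration $t$ |
| $k$ | a guess for a strict upper bound on $\kappa$ |
| $K_t$ | distributions that satisfy the edge constraints so far |
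| $w^t,\ c^t$ | regression weights and penalties of the examples |
| $v_t$ | cost of regressing $u_t$ on its predecessors |
| $\Phi_t$ | the potential |

## 3. CenterBoost$_{k,\nu}$ and CenterBoost$^*_\nu$

We first assume that an integer $k>\kappa$ is given. Set

$$\varepsilon=10^{-6},\qquad\delta=\frac{\varepsilon^2}k,\qquad\lambda=\frac{4k}{\varepsilon^3},\qquad\sigma^2=\frac{4k\nu^2}\varepsilon,\qquad\text{so that}\quad\frac{\sigma^2}\delta=k\lambda\nu^2.\tag{3}$$

As in totally corrective boosting (Warmuth et al., 2006), the algorithm keeps a polytope $K_t$ of distributions under which the earlier hypotheses have small edges. It differs in the point of $K_t$ that it selects. Let $g(x)=(1+x)\ln(1+x)-x\ln x$. This is the Bose–Einstein entropy, which is nonnegative and concave on $[0,\infty)$. For $d\in\mathcal P^N$ and $z\in\mathbb R^{N+t-1}$ define

$$A_td=\Big(\lambda d,\ \frac{u_1\cdot d}\nu,\dots,\frac{u_{t-1}\cdot d}\nu\Big),\qquad G_t(z,d)=\sum_ng(\lambda d_n)-k\,c^t\cdot d-\pi|z-A_td|^2 .$$

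The function $G_t$ is jointly concave, and it is strictly concave in $d$. Let $d_t(z)$ be its maximizer over $K_t$, and put

$$F_t(z)=G_t(z,d_t(z)),\qquad\Phi_t=\int e^{F_t(z)}\,dz,\qquad\bar d^{\,t}=\frac1{\Phi_t}\int d_t(z)\,e^{F_t(z)}\,dz.\tag{4}$$

One may think of $z$ as a noisy measurement of the example weights and the earlier edges. The center $\bar d^{\,t}$ averages the distributions that best explain these measurements.

**Algorithm 1: CenterBoost$_{k,\nu}$**

1. **Input:** sample $S$, dimension parameter $k$, precision $\nu$.
2. **Initialize:** $K_1=\mathcal P^N$, $w^1_n=1/N$, $c^1=0$, $T_k=\lceil201\varepsilon^{-3}B(k)\rceil$.
3. **Do for** $t=1,\dots,T_k$:

   (a) Let $d^t$ be $\bar d^{\,t}$, or any distribution within $\ell_1$-distance $\nu/2$ of it.

   (b) Call the weak learner on $d^t$ to obtain $h_t$. Put $u_t=u_{h_t}$ and $\gamma_t=u_t\cdot d^t$.

   (c) Set $K_{t+1}=\{d\in K_t:u_t\cdot d\le\gamma_t-\nu\}$. If this set is empty, **output** the convex combination of $h_1,\dots,h_t$ with the largest margin and stop.

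   (d) Find a saddle point $(b^t,p^t)$ of
   $$v_t=\min_{b\in\mathbb R^{t-1}}\ \max_{p\in\mathcal P^N}\ |b|^2+\sigma^{-2}\Big\|u_t-\sum_{j<t}b_ju_j\Big\|^2_{w^t+\delta p}.$$
   Put $r^t=u_t-\sum_{j<t}b^t_ju_j$ and $e^t_n=\delta(r^t_n)^2/(\sigma^2v_t)$, with $e^t=0$ if $v_t=0$.

   (e) Set $w^{t+1}_n=\big(w^t_n(1+e^t_n)+\delta p^t_n\big)/Z_t$, where $Z_t$ makes $w^{t+1}$ a distribution. Set $c^{t+1}_n=c^t_n+e^t_n\,\mathbf I(w^t_n<\delta)$.
4. **Report failure.**

The saddle point exists because the objective is convex and coercive in $b$ and affine in $p$. Steps (d) and (e) explain the new hypothesis by the old ones. They then shift regression weight toward the examples on which the explanation is poor. The density in (4) is log-concave, and the tolerance in step (a) leaves room to estimate the center by sampling (Lovász and Vempala, 2007). With $d^t=\bar d^{\,t}$ the algorithm is deterministic.

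The parameter $k$ is removed by doubling.

**Algorithm 2: CenterBoost$^*_\nu$**

1. **Input:** sample $S$, precision $\nu$.
2. **Do for** $k=1,2,4,\dots$: run CenterBoost$_{k,\nu}$, until a run does not fail.
3. **Output** the combination found by that run.

Several ingredients have earlier sources. Querying a mean is the idea of the center of gravity method (Levin, 1965; Newman, 1965). Without the entropy and the penalties, $\Phi_t$ is the Wills functional of $A_tK_t$ in the integral form of Hadwiger (1975). Penalizing squared residuals comes from second-order bounds for prediction with experts (Cesa-Bianchi et al., 2007), and log-determinant potentials come from online regression (Azoury and Warmuth, 2001). Steps (d) and (e) are close in spirit to the reduction from worst-case to average online factorization of Nikolov et al. (2026).

## 4. Detailed Analysis

We begin with two published tools. Then we analyze the regression steps and the potential separately, and combine the results.

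### 4.1 Weak Learning, Margins and Invertibility

**Theorem 2 (von Neumann, 1928)** *For $u_1,\dots,u_t\in\mathbb R^N$,*

$$\min_{d\in\mathcal P^N}\max_{j\le t}u_j\cdot d=\max_{\alpha\in\mathcal P^t}\min_n\sum_j\alpha_ju_{j,n}.$$

If $K_{t+1}$ is empty, then every $d$ has $u_j\cdot d>\gamma_j-\nu$ for some $j\le t$. By Theorem 2 the output of step (c) has margin greater than $\min_j\gamma_j-\nu$. It therefore suffices to show that the polytope becomes empty quickly.

The second tool is the restricted invertibility principle of Bourgain and Tzafriri. The form below is Theorem 2 of Spielman and Srivastava (2012), applied to $P^{1/2}$ and the standard basis with parameter $1/2$.

**Theorem 3 (Restricted invertibility)** *Let $P\ne0$ be a positive semidefinite $m\times m$ matrix with operator norm $\|P\|$. There is an index set $J$ with $|J|\ge\lfloor\operatorname{tr}P/(4\|P\|)\rfloor$ whose principal submatrix satisfies $P_{JJ}\succeq\frac{\operatorname{tr}P}{4m}I$.*

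### 4.2 Properties of the Regression Steps

At the saddle point, $v_t=|b^t|^2+\sigma^{-2}\big(\|r^t\|^2_{w^t}+\delta\|r^t\|_\infty^2\big)$. Together with (3) this gives

$$|b^t|^2\le v_t,\qquad0\le e^t_n\le1,\qquad w^t\cdot e^t\le\delta,\qquad Z_t\le1+2\delta,\qquad(r^t_n)^2=k\lambda\nu^2v_te^t_n.\tag{5}$$

In the next two lemmas, $T$ iterations have been completed.

**Lemma 4** *For every $n$, $\ c^{T+1}_n\le1+2\ln(1+N\delta)+3\delta T$.*

**Proof** Let $\tau\le T$ be the last iteration with $w^\tau_n<\delta$. If there is none, then $c_n^{T+1}=0$. Since $1+x\ge2^x$ on $[0,1]$, step (e) and (5) give

$$\delta>w^\tau_n\ge N^{-1}\,2^{c^\tau_n}\exp(-2\delta T).$$

Thus $c^\tau_n\le(\ln(N\delta)+2\delta T)/\ln2$. Finally, $c^{T+1}_n\le c_n^\tau+1$. ∎

The next lemma is the only place where the analysis of Algorithm 1 uses the dimension.

**Lemma 5** *Assume $k>\kappa$ and let $m=4k/\varepsilon$. Then*

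$$\sum_{t=1}^T\ln(1+v_t)\le m\ln(1+\sigma^{-2})+10\varepsilon T.$$

**Proof** For a list $\mathcal D$ of margin vectors and weights $w\ge0$, let $M$ be $\sigma^{-2}$ times the Gram matrix of $\mathcal D$ with respect to $\|\cdot\|_w$. Put $V(\mathcal D,w)=\ln\det(I+M)$. We use three facts.

(i) $V$ is nondecreasing in $w$, and $V(\mathcal D,w/Z)\ge V(\mathcal D,w)-|\mathcal D|\ln Z$ for $Z\ge1$.

(ii) By the Schur complement formula, appending $u$ to $\mathcal D$ increases $V$ by

$$\ln\Big(1+\min_b\Big\{|b|^2+\sigma^{-2}\big\|u-\textstyle\sum_{u'\in\mathcal D}b_{u'}u'\big\|_w^2\Big\}\Big).$$

(iii) If $|\mathcal D|=m$ and $w\in\mathcal P^N$, then some member of $\mathcal D$ can be deleted so that $V$ drops by at most $2\varepsilon$.

To prove (iii), let $P=I-(I+M)^{-1}$. Then $0\preceq P\preceq I$ and $P\preceq M$. Deleting member $j$ multiplies the determinant by $1-P_{jj}$. Suppose that $P_{jj}>\varepsilon$ for all $j$. Then $\operatorname{tr}P>4k$, and Theorem 3 yields a set $J$ of $k$ members with

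$$\sigma^2M_{JJ}\succeq\sigma^2P_{JJ}\succeq\frac{\sigma^2\varepsilon}4I=k\nu^2I.$$

This contradicts $k>\kappa$. So some deletion costs at most $-\ln(1-\varepsilon)\le2\varepsilon$.

Now we follow the run with a list that starts empty and has fewer than $m$ members between iterations. In iteration $t$ we make four changes.

- Raise the weights from $w^t$ to $w^t+\delta p^t$. This does not decrease $V$.
- Append $u_t$. By the saddle point property, $v_t$ is the minimum in (ii) for these weights when all of $u_1,\dots,u_{t-1}$ may be used. The list contains only some of them, so $V$ grows by at least $\ln(1+v_t)$.
- Pass to the weights $w^{t+1}\ge(w^t+\delta p^t)/(1+2\delta)$. By (i) this costs at most $2\delta m=8\varepsilon$.
- If the list has $m$ members, delete one as in (iii).

Initially $V=0$. At the end $V\le m\ln(1+\sigma^{-2})$ by Hadamard's inequality. Summing over $t$ proves the lemma. ∎

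### 4.3 Convergence Properties of CenterBoost$_{k,\nu}$

Fix an iteration $t$ with $K_{t+1}\ne\emptyset$. Expectations refer to $z$ drawn from the density $e^{F_t}/\Phi_t$. For given $z$ and $d\in K_t$ define

$$Q(d)=F_t(z)-G_t(z,d),\qquad Q'(d)=Q(d)+k\,(c^{t+1}-c^t)\cdot d,$$

so that $0\le Q\le Q'$. Let $K^+=\{d\in K_t:u_t\cdot d\ge u_t\cdot\bar d^{\,t}\}$. We first show that $K^+$ carries a constant share of the potential. This is an analogue of the inequality of Grünbaum (1960), and the proof adapts a standard argument for log-concave distributions.

**Lemma 6** $\ \mathbb E\max_{d\in K^+}e^{-Q(d)}\ge1/e$.

**Proof** Let

$$\psi(\tau)=\frac1{\Phi_t}\int\max\big\{e^{G_t(z,d)}:d\in K_t,\ u_t\cdot d\ge\tau\big\}\,dz,$$

where an empty maximum is zero. The integrand is log-concave in $(z,\tau)$. Marginals of log-concave functions are log-concave (Prékopa, 1973), so $\psi$ is log-concave.

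Put $Y=u_t\cdot d_t(z)$ and $R(\tau)=\Pr(Y\ge\tau)$. Whenever $Y\ge\tau$ the integrand equals $e^{F_t(z)}$, and hence $\psi\ge R$. For any random variable, $\Pr(R(Y)\le x)\le x$ on $[0,1]$. By Jensen's inequality,

$$\ln\psi(\mathbb EY)\ge\mathbb E\ln\psi(Y)\ge\mathbb E\ln R(Y)\ge\int_0^1\ln x\,dx=-1.$$

Since $\mathbb EY=u_t\cdot\bar d^{\,t}$, this is the claim. ∎

Next we show that if $v_t$ is small, then $z$ nearly determines the edge of $h_t$.

**Lemma 7** *Fix $z$ and $q\ge0$, and put $L(q)=\sqrt{v_t}\,(3+8q)$. If $d,d'\in K_t$ satisfy $Q(d)\le q$ and $Q'(d')\le q$, then $|u_t\cdot(d-d')|\le\nu L(q)$.*

**Proof** We drop the index $t$ from $b,r,e,w,v$. Let $x=d-d'$ and $\mu_n=\max\{d_n,d'_n\}$. Coordinates with $x_n=0$ are omitted from all sums. Put

$$E=\sum_nx_n^2\Big(\frac\lambda{\mu_n}+\lambda^2\Big)+\nu^{-2}\sum_{j<t}(u_j\cdot x)^2 .$$

The second derivative of $a\mapsto-g(\lambda a)$ is $\lambda/a-\lambda^2/(1+\lambda a)\ge\lambda/a-\lambda^2$. The quadratic part of $-G_t$ has Hessian $2\pi A_t^\top A_t$ in $d$. So $\beta\mapsto-G_t(z,d'+\beta x)$ has second derivative at least $E$ on $(0,1)$. The midpoint of $d$ and $d'$ lies in $K_t$, and therefore

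$$0\le Q\Big(\frac{d+d'}2\Big)\le\frac{Q(d)+Q(d')}2-\frac E8 .$$

Hence $E\le8q$. We split $u_t\cdot x$ into three parts and apply the Cauchy–Schwarz inequality and (5) to each.

*The explained part* satisfies $\big|\sum_jb_j\,u_j\cdot x\big|\le\nu\sqrt{vE}$.

*On the examples with $w_n\ge\delta$* we have $\sum e_n\le w\cdot e/\delta\le1$. Thus

$$\Big|\sum_{w_n\ge\delta}r_nx_n\Big|\le\sqrt{k\lambda\nu^2v}\cdot\frac{\sqrt E}\lambda\le\nu\sqrt{vE}.$$

*On the remaining examples* we use $\mu_n\le2d'_n+x_n^2/\mu_n$. This is clear if $\mu_n=d'_n$, and otherwise it follows by expanding $x_n^2=(\mu_n-d_n')^2$. Since $e_n\le1$, it gives

$$k\sum_{w_n<\delta}e_n\mu_n\le2Q'(d')+\frac k\lambda E\le3q.$$

Therefore

$$\Big|\sum_{w_n<\delta}r_nx_n\Big|\le\Big(k\lambda\nu^2v\sum_{w_n<\delta}e_n\mu_n\Big)^{1/2}\Big(\frac E\lambda\Big)^{1/2}\le\nu\sqrt{3qvE}.$$

The three parts add up to at most $\nu\sqrt v\,(2\sqrt{8q}+\sqrt{24}\,q)\le\nu\sqrt v\,(3+8q)$. ∎

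**Lemma 8** $\ \ln\Phi_{t+1}\le\ln\Phi_t-\frac14+4000\ln(1+v_t)$.

**Proof** We have $\Phi_{t+1}/\Phi_t=\mathbb E\,W(z)$, where

$$W(z)=\int_{\mathbb R}\max_{d'\in K_{t+1}}\exp\big(-Q'(d')-\pi(y-u_t\cdot d'/\nu)^2\big)\,dy .$$

Fix $z$. Let $C_q=\{d\in K^+:Q(d)\le q\}$ and $D_q=\{d'\in K_{t+1}:Q'(d')\le q\}$. By Lemma 7 the values $u_t\cdot d'/\nu$ on $D_q$ lie in an interval of length $L(q)$. If $a$ ranges over an interval of length $L$, then $\int\max_ae^{-\pi(y-a)^2}dy=1+L$. Writing $e^{-a}=\int_0^\infty e^{-q}\,\mathbf I(a\le q)\,dq$ for $a\ge0$, we obtain

$$\max_{d\in K^+}e^{-Q(d)}+W(z)\le\int_0^\infty e^{-q}\Big[\mathbf I(C_q\ne\emptyset)+\mathbf I(D_q\ne\emptyset)\big(1+L(q)\big)\Big]dq .$$

Suppose that $d\in C_q$ and $d'\in D_q$. Steps (a) and (c) give $u_t\cdot(d-d')\ge\nu/2$, so $L(q)\ge1/2$ by Lemma 7. The bracket is therefore at most $1+3L(q)$ in every case, and the integral is at most $1+33\sqrt{v_t}$. Taking expectations and using Lemma 6,

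$$\frac{\Phi_{t+1}}{\Phi_t}\le1-\frac1e+33\sqrt{v_t}\le\frac34(1+4000v_t)\le e^{-1/4}(1+v_t)^{4000}.$$

The second step uses $33\sqrt v\le0.1+2723v$. ∎

With the Shannon entropy, the potential would start at a height of order $k\ln N$. The function $g$ lowers this to order $k\ln(2+N/k)$.

**Lemma 9** *With $\ell=\ln(1+N/\lambda)$, we have $\ln\Phi_1\le\lambda(6+2\ell)$.*

**Proof** By concavity, $\sum_ng(\lambda d_n)\le Ng(\lambda/N)=N\ln(1+\lambda/N)+\lambda\ell\le\lambda(1+\ell)$.

Let $\beta=\pi+\ell$, so that $\beta^2\ge4\pi\ell$. The entries of $\lambda d$ are nonnegative and sum to $\lambda$. Hence

$$\int\max_{d\in\mathcal P^N}e^{-\pi|z-\lambda d|^2}dz\le e^{\beta\lambda}\Big(\int_{\mathbb R}\max_{a\ge0}e^{-\pi(y-a)^2-\beta a}\,dy\Big)^N.$$

The inner maximum is $e^{-\pi y^2}$ for $y\le\beta/(2\pi)$, and $e^{\beta^2/(4\pi)-\beta y}$ otherwise. Its integral is at most $1+e^{-\beta^2/(4\pi)}/\beta\le1+\lambda/N$. Thus $\ln\Phi_1\le\lambda(1+\ell)+\beta\lambda+\lambda$. ∎

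**Corollary 10** *If $k>\kappa$, then CenterBoost$_{k,\nu}$ does not fail.*

**Proof** Suppose that $T$ iterations have been completed, and take $d\in K_{T+1}$. Since $g\ge0$ and the Gaussian factor integrates to one, $\Phi_{T+1}\ge\exp(-k\,c^{T+1}\cdot d)$. Lemmas 4, 5, 8 and 9 now give

$$\Big(\frac14-40000\varepsilon-3\varepsilon^2\Big)T\le\lambda(6+2\ell)+k\big(1+2\ln(1+N\delta)\big)+4000\,m\ln(1+\sigma^{-2}).$$

The left side is at least $T/5$. Put $\Lambda=B(k)/k>1$. The three terms on the right are at most $8\lambda\Lambda$, $\lambda\Lambda$ and $\lambda\Lambda$. So $T\le50\lambda\Lambda=200\varepsilon^{-3}B(k)<T_k$. ∎

### 4.4 Convergence of CenterBoost$^*_\nu$

Two facts make the doubling safe. An empty polytope certifies the margin whether or not $k$ was large enough, and the failed runs cost little compared with the last one. This leads to the main theorem.

**Theorem 11** *For every sample, base class and weak learner, CenterBoost$^*_\nu$ stops after $O(B(\kappa+1))$ calls. Its output has margin greater than $\gamma^{\min}-\nu$, where $\gamma^{\min}$ is the smallest edge it received. In particular, if all edges are at least $\rho^*$, the margin is greater than $\rho^*-\nu$.*

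**Proof** The margin was bounded in Section 4.1. By Corollary 10 the last run has a parameter $k\le2(\kappa+1)$. The function $B$ is increasing on $(0,\infty)$ and satisfies $B(2x)\le2B(x)$. From $\ln(2+2^jy)\le(1+j)\ln(2+y)$ we get $B(2^{-j}k)\le2^{-j}(1+j)B(k)$. The total number of calls is therefore at most a constant times

$$\sum_{j\ge0}B(2^{-j}k)\le4B(k)\le8B(\kappa+1).\qquad∎$$

Since $\kappa+1\le2\nu^{-2}$, the bound never exceeds $O(\ln(2+N\nu^2)/\nu^2)$. To guard against the large constant, one may alternate calls with AdaBoost$^*_\nu$ and stop when either algorithm finishes. This costs a factor of two.

### 4.5 Infinite Hypothesis Sets

The analysis applies Theorems 2 and 3 only to hypotheses that were returned. So $\mathcal H$ need not be finite or compact. For the same reason, $\kappa$ in Theorem 11 may be replaced by the spectral dimension of the returned hypotheses. A weak learner that searches a rich class but returns simple hypotheses is boosted at the rate of the simple ones.

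## 5. Comparison with the Best Possible Boosters

We first compare with all boosters at a given dimension, and then with the smallest ensembles of a given class.

### 5.1 A Matching Lower Bound

The proof is a packing argument of the kind used in information-based complexity (cf. Braun et al., 2017).

**Theorem 12** *There is an absolute constant $c>0$ with the following property. Let $k$ be an integer with $81\le k\le\min\{N,\nu^{-2}\}$, and consider any randomized booster that makes at most $cB(k)$ calls. Then there are a sample of size $N$, a class with $\kappa\le k$, and a randomized weak learner whose edges are always at least $\rho^*$, such that with probability at least $9/10$ the output has margin below $\rho^*-\nu$.*

**Proof** Let $n\le N$, $\theta\in(0,1]$ and $\eta=9\nu/\theta$. Let $\Pi\subset\mathcal P^n$ be a finite set whose points have pairwise Euclidean distance at least $\eta$. We first show that $\log_{11}|\Pi|$ calls do not suffice.

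Take $n$ distinct points with label $+1$, and repeat one of them to fill the sample. We identify each query with the distribution it induces on the $n$ points. Draw $d^*$ uniformly from $\Pi$ and let

$$\mathcal H=\{u\in[-\theta,\theta]^n:u\cdot d^*\le0\}.$$

This class contains $0$, so $\rho^*=0$.

Call a query $d$ a *hit* if $|d-d^*|<\eta/2$. On a hit the weak learner returns $0$. Otherwise it draws $\xi\in\{\pm1\}^n$ uniformly, conditioned on

$$\xi\cdot(d^*-d)\le-\tfrac12|d^*-d|,\tag{6}$$

and returns $u=\frac\theta2\big(\xi-(\xi\cdot d)\mathbf 1\big)$. This vector has edge $0$ and satisfies $u\cdot d^*\le-\theta\eta/8<-\nu$. Without a hit, every convex combination of the answers therefore has margin below $-\nu$.

The fourth moment of a Rademacher sum is at most three times its squared variance. By the Paley–Zygmund inequality and symmetry, (6) has probability at least $3/32>1/11$. Compare the run with an experiment in which every answer is built from an unconditioned $\xi$. There the queries are independent of $d^*$, so each is a hit with probability at most $1/|\Pi|$. Before the first hit, each answer changes the likelihood by a factor of at most $11$. So the probability of a hit within $T$ calls is at most

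$$\sum_{t\le T}\frac{11^{t-1}}{|\Pi|}\le\frac1{10}\qquad\text{if }T\le\log_{11}|\Pi|.$$

The same bound then holds for some fixed $d^*$. Two choices of $\Pi$ give the two terms of (1).

(i) Let $n=N$ and $\theta=\nu\sqrt k$. Then $\kappa\le k$ and $\eta=9/\sqrt k$. Put $j=\lfloor k/81\rfloor$. There are at least $(N/(4j))^{j/2}$ subsets of $\{1,\dots,N\}$ of size $j$ whose pairwise intersections are smaller than $j/2$ (Foucart and Rauhut, 2013, Lemma 10.12). The uniform distributions on them are at distance at least $1/\sqrt j\ge\eta$. Since $N/(4j)\ge2+N/k$, we get $\ln|\Pi|\ge\frac j2\ln(2+N/k)$.

(ii) Let $j=\lfloor k/2\rfloor$, $n=2j$ and $\theta=1$. Then $\kappa\le n\le k$. The unit ball of $\mathbb R^j$ has volume at most $(2\pi e/j)^{j/2}$. So a maximal $\eta$-separated subset of $[0,1/j]^j$ has at least

$$(2\pi ej\eta^2)^{-j/2}\ge(700k\nu^2)^{-j/2}$$

points. The map $x\mapsto(x,\frac1j\mathbf 1-x)$ sends them into $\mathcal P^n$ without decreasing distances. If $k\nu^2\le10^{-6}$, this gives $\ln|\Pi|\ge\frac j4\ln(2+1/(k\nu^2))$. If $k\nu^2>10^{-6}$, the second term of (1) is at most $14$ times the first.

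The better of the two choices proves the theorem. ∎

### 5.2 Calls versus Ensemble Size

Let $\mathcal H$ be a class on a finite set of points $X$. An *instance* consists of a finite nonempty subclass $\mathcal H'\subseteq\mathrm{cl}(\mathcal H)$ and a labeled sample from $X$. Its maximum margin refers to $\mathcal H'$. Let $s_\nu$ be the least integer such that in every instance some convex combination of at most $s_\nu$ members of $\mathcal H'$ comes within $\nu$ of the maximum margin. Even a booster that knows the instance needs $s_\nu$ calls in the worst case.

Following Alon et al. (2021), let $\mathrm{VC}_\gamma$ be the largest size of a subset of $X$ on which, for every labeling and every distribution, some member of $\mathrm{cl}(\mathcal H)$ has edge at least $\gamma$.

**Lemma 13** *The spectral dimension of $\mathcal H$ on $X$ satisfies $\kappa+1\le32(\mathrm{VC}_{2\nu}+1)$ and $\kappa+1\le640s_\nu$.*

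**Proof** We may assume $k=\kappa\ge32$. Put $n_0=\lfloor k/32\rfloor$ and take $h_1,\dots,h_k$ and $w$ as in (2). Choose a rational distribution $w'\ge w/2$ and write it as the uniform distribution on a list of $m$ points, with repetitions. Let $U$ be the $m\times k$ matrix of values of the $h_j$ on this list. Then $U^\top U\succeq\frac12mk\nu^2I$. Hence $UU^\top\succeq\frac12mk\nu^2P$, where $P$ is the orthogonal projection onto the $k$-dimensional column space of $U$.

Theorem 3 gives a set $J$ of $n_0$ rows with $P_{JJ}\succeq\frac k{4m}I$. For $x\in\mathbb R^J$ it follows that

$$\|U_J^\top x\|_\infty^2\ge\frac1k|U_J^\top x|^2\ge\frac{k\nu^2}8|x|^2\ge4\nu^2\|x\|_1^2 .$$

In particular, these rows belong to distinct points. Take $x_n=d_ny_n$. Then for every labeling and distribution on $J$, some member of $\mathcal H'=\{\pm h_1,\dots,\pm h_k\}$ has edge at least $2\nu$. So $\mathrm{VC}_{2\nu}\ge n_0$, which is the first claim.

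By Theorem 2, every labeling of $J$ has maximum margin at least $2\nu$ over $\mathcal H'$. It is therefore the sign pattern of a linear combination of at most $s=s_\nu$ of the $h_j$. Suppose that $s\le n_0/20$. By Sauer's lemma, $s$ fixed functions produce at most $(en_0/s)^s$ such patterns. Since $k\le64n_0$,

$$2^{n_0}\le\binom ks\Big(\frac{en_0}s\Big)^s\le\Big(\frac{8en_0}s\Big)^{2s}\le(160e)^{n_0/10}<2^{n_0},$$

a contradiction. Thus $20s\ge n_0+1\ge(k+1)/32$. ∎

**Theorem 14** *(a) For every class and every instance with $N$ examples, CenterBoost$^*_\nu$ makes $O\big(\min\{s_\nu,\mathrm{VC}_{2\nu}+1\}\ln(2N/\nu)\big)$ calls.*

*(b) Let $N\ge81$ and $\nu\le1/9$. For every deterministic booster there are a class, an instance with $N$ examples and a weak learner with edges at least $\rho^*$ on which the booster needs $\Omega(s_\nu\ln(2N/\nu))$ calls to reach margin $\rho^*-\nu$.*

**Proof** Part (a) follows from Theorem 11 and Lemma 13, because $B(k)=O(k\ln(2N/\nu))$ for $k\ge1$.

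For (b) it suffices to exhibit the ratios $\Omega(\ln(1/\nu))$ and $\Omega(\ln N)$ separately. For the first, we may assume that $\nu$ is small. Use construction (ii) above with $k=81$, and keep only $0$ and the answers of one run without a hit. There are $80$ distinct points, so $s_\nu\le81$ by Carathéodory's theorem.

For the second, we adapt the usual hard example for greedy set cover. Fix an integer $q$ with $4\le q\le\min\{N,1/(2\nu)\}$, put $\theta=2q\nu$, and label all examples $+1$. The weak learner keeps a growing set $C$ of covered examples, initially empty. When $m$ examples are uncovered, it adds the $\lceil m/q\rceil$ heaviest of them to $C$ and returns $\theta\mathbf 1_C$. The edge is at least $\theta/q=2\nu$.

As long as $m\ge q$, a call leaves at least $m(1-2/q)\ge me^{-4/q}$ examples uncovered. So after at most $\frac q4\ln(N/q)$ calls, at least $q$ remain, and every combination of the answers has margin $0$.

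Split the remaining examples into nonempty groups $R_1,\dots,R_q$. Let $\mathcal H$ consist of the answers and the $q$ functions $\theta\mathbf 1_{C\cup R_i}$. The average of these $q$ functions has margin $2\nu$. Under the uniform distribution on one example from each group, no edge exceeds $2\nu$. So $\rho^*=2\nu$, the weak learner is valid, and the booster has not reached its goal.

It remains to bound $s_\nu$. The class $\mathrm{cl}(\mathcal H)$ consists of two nested chains and $2q$ further functions. In any convex combination, replace the mixture on each chain by its quantiles at the levels $(i-\frac12)/q$, $i=1,\dots,q$, with equal weights. This uses only functions already present, and it changes every value by at most $\theta/(2q)=\nu$. Hence $s_\nu\le4q$. Taking $q=4$ gives the ratio $\Omega(\ln N)$. ∎

### 5.3 Illustration on Common Base Classes

By Theorem 14, every bound on the $\gamma$-VC dimension, such as those of Alon et al. (2021) and da Cunha et al. (2026), becomes an iteration bound. It is often easier to bound $\kappa$ directly.

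*Kernel hypotheses.* Let $h(\mathbf x)=\langle a_h,\phi(\mathbf x)\rangle$ in a Hilbert space, with $|a_h|\le1$ and $|\phi(\mathbf x_n)|\le\Gamma$. Under (2), the matrix $(\sqrt{w_n}\,h_j(\mathbf x_n))$ has nuclear norm at least $k^{3/2}\nu$. It is also a product of two factors with Frobenius norms at most $\Gamma$ and $\sqrt k$. Hence $\kappa\le\Gamma/\nu$, and $O((1+\Gamma/\nu)\ln(2N/\nu))$ calls suffice. The booster needs to know neither $\phi$ nor $\Gamma$. Hypotheses that abstain on all but $m$ examples are the special case $\Gamma=\sqrt m$.

*Decision stumps in $\mathbb R^p$.* Take $k$ stumps that satisfy (2), and orient them alike. Pairing neighboring thresholds along each coordinate gives at least $(k-p)/2$ disjoint pairs. Each pair has $\|u-u'\|_w^2\ge2k\nu^2$. Along one coordinate the pairs disagree on disjoint sets, so their squared distances sum to at most $4$. Thus $(k-p)k\nu^2\le4p$. If $k\ge2p$, this gives $k^2\nu^2\le8p$. If $k<2p$, the same follows from $k\nu^2\le1$. Hence $\kappa\le\sqrt{8p}/\nu$, which is the bound behind the example in the introduction.

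## 6. Conclusion

Under the weak learning assumption of Rätsch and Warmuth, $O(B(\kappa+1))$ iterations suffice to come within $\nu$ of the maximum margin. One algorithm attains this bound without knowing the margin, the base class or its dimension. Once the dimension exceeds an absolute constant, the order is optimal for all sample sizes and precisions. For deterministic boosters, the worst-case price of finding an ensemble through a weak learner, relative to the size that the class requires, is $\Theta(\ln(2N/\nu))$. It remains open whether the same guarantee can be had with moderate constants and with iterations as cheap as those of AdaBoost.
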